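\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tPhi}{\widetilde{\Phi}}

\title{Optimal Watermarking of Differentially Private Text}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unbiased watermark preserves the output distribution of a language model on average over a secret key. It therefore preserves differential privacy against a reader who lacks the key, but it may offer no privacy against the verifier, who holds it. We determine how much detection power is compatible with pure differential privacy against the verifier. Suppose that the watermark must turn every $\eps$-private generator into an $L\eps$-private one. For $L<2$, we find the exact optimal power at level $\alpha$ in the high-entropy limit. It is an explicit polygon of order $\alpha^{2-L}$, and no amount of entropy can raise it. For $L\ge2$, the optimal power tends to one. For $L>2$ and min-entropy $h$, we show that the minimax Type II error is $(\alpha e^h)^{-E(L)}$ up to logarithmic factors, where $E(L)=\min\{(L-1)^2/2,\,L-1\}$. The problem thus has two phase transitions, at $L=2$ and $L=3$. Our watermarks are exactly unbiased, and their error exponent is more than twice what the Poisson private representation can attain with its known privacy guarantee.
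\end{abstract}

\section{Introduction}

Large language models are increasingly used to produce shareable text from sensitive data, for example to paraphrase a personal document or to synthesize a corpus from confidential records \cite{utpala,amin}. Differential privacy (DP) \cite{dmns} limits what this text reveals about its source. The same text may also need a watermark, so that it can later be recognized as synthetic \cite{kgw,aaronson,kuditipudi,cgz}.

At first sight the two requirements do not interact. An unbiased watermark has the same output law as the original generator, so it appears to inherit every privacy guarantee. However, this law is an average over the watermark key. A verifier needs the key, and the verifier may be a platform or an auditor who is not trusted with the data. Given the key, the Gumbel-max and inverse transform watermarks are deterministic functions of the generator's distribution, and they satisfy pure DP with no finite parameter.

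The gap between guarantees on average over shared randomness and guarantees for a fixed value of it has been noted in both watermarking \cite{zhao,han} and private compression \cite{ppr}. The Poisson private representation \cite{ppr} samples exactly from any $\eps$-DP generator and is $L\eps$-DP given the shared randomness, for any chosen $L>2$. To our knowledge, the basic questions about detection have remained open. Can a watermark be detected reliably when the privacy parameter is less than doubled? What is the best power for a given privacy budget? How much entropy does it take to reach that power?

\subsection{Our Contributions}

We answer these questions for watermarks that work with every $\eps$-DP generator. Let $L\eps$ be the privacy parameter against the verifier, $\alpha$ the Type I error, and $h$ the min-entropy of the text.

\medskip\noindent\textbf{The exact power below a factor of two}: For $1\le L<2$, the optimal power converges as $h\to\infty$ to an explicit polygon $B(\alpha)$. It is of order $\alpha^{2-L}$, and it tends to $\frac L2(2\alpha)^{2-L}$ as $\eps\to0$ for $\alpha<1/2$. For example, if a $1$-DP generator must remain $1.5$-DP, then the best power at level $1\%$ is about $12\%$, however long the text is.

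\medskip\noindent\textbf{The optimal error exponent above a factor of two}: For $L>2$, we construct a watermark with Type II error $(\alpha e^h)^{-E(L)}$ up to logarithmic factors, where
\begin{equation}\label{eq:E}
E(L)=\begin{cases}(L-1)^2/2,&2\le L\le3,\\ L-1,&L\ge3.\end{cases}
\end{equation}
In comparison, the Poisson private representation has exponent at most $L/2-1$ with any detector.

\medskip\noindent\textbf{Matching minimax lower bounds}: We prove that neither the polygon nor the exponent can be improved. These bounds allow arbitrary keys, decoders and detectors.

\subsection{Related Work}

Optimal watermark detection has been studied without privacy constraints in \cite{huang,li,lattimore}. We use the decoder formalism of \cite{kuditipudi,li} and the random rejection regions of Huang et al.\ \cite{huang}. Our constructions start from the green list of Kirchenbauer et al.\ \cite{kgw}. Xie et al.\ \cite{xie} remove its bias by maximal coupling, without a privacy constraint.

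Zhao et al.\ \cite{zhao} bound the max-divergence between watermarked and unwatermarked text for each key. Han and Hashimoto \cite{han} use a constraint of this kind to hide whether an individual text is watermarked, while still allowing prevalence to be estimated. In our setting the watermark should be easy to detect, and the secret is the input of the generator. Kalinin and Pagh \cite{kalinin} also require DP for each value of the public randomness, with the aim of saving private random bits.

The closest work concerns the compression of private mechanisms \cite{ft,shah,ppr,flamich}. Shah et al.\ \cite{shah} simulate local randomizers approximately with privacy $2\eps$, and they remove the factor two for cap-based randomizers by clipping selection probabilities. The middle part of our profile \eqref{eq:U} has the same clipped form. Liu et al.\ \cite{ppr} obtain exact simulation of arbitrary mechanisms with any factor above two. These papers study message length and do not consider detection. A factor of two from normalization is also familiar from the exponential mechanism and private selection \cite{mt,lt}, and our lower bounds use group privacy in the manner of packing arguments \cite{ht}.

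\section{Preliminaries}

Let $\W$ be a finite set of complete texts. A generator maps a dataset to a distribution $P=(P_w)_{w\in\W}$. We write
\[
d(P,P')=\max_w\left|\log\frac{P_w}{P'_w}\right|,\qquad H(P)=\log\frac1{\max_wP_w},
\]
with the convention $0/0=1$. The generator is $\eps$-DP if neighboring datasets give distributions with $d(P,P')\le\eps$. Distributions at finite distance have the same support, so our constructions can treat each support separately. We identify a positive vector with its normalization whenever it is passed to a decoder.

\paragraph{Watermarks.}
A watermark consists of a random key $\zeta$, a decoder $\Phi_\zeta$, and a green set $G_\zeta\subseteq\W$, all measurable. The provider releases a text drawn from the distribution $\Phi_\zeta(P)$, using private randomness. The verifier reports a watermark if the text lies in $G_\zeta$. We usually omit $\zeta$ and write $\Phi_w(P)$ for the probability of $w$.

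The watermark is \emph{unbiased} if $\EB\,\Phi(P)=P$ for every $P$. It has \emph{level} $\alpha$ if $\PB(w\in G)\le\alpha$ for every $w$. Its \emph{power} at $P$ is
\[
\mathrm{Pow}(P)=\EB\sum_{w\in G}\Phi_w(P).
\]
This framework covers token-by-token decoders, because $P$ determines all next-token distributions. It also covers every test based on the key and the text, because the coins of a randomized test can be included in the key. The test does not use $P$, which depends on the private data.

\section{Private Watermarking Methods}

Section~\ref{sec:target} defines the criterion, Section~\ref{sec:feasibility} shows that the decoder must be randomized, and Section~\ref{sec:methods} presents our constructions.

\subsection{Target Criterion}\label{sec:target}

\begin{defn}
A decoder is \emph{$(\eps\to\eps')$-private} if, for every key, $d(P,P')\le\eps$ implies $d(\Phi(P),\Phi(P'))\le\eps'$.
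\end{defn}

Equivalently, when the key is fixed and public, the decoder turns every $\eps$-DP generator into an $\eps'$-DP one. Throughout, $0<\eps\le\eps'$ and $L=\eps'/\eps$. Our target is the best power that can be guaranteed regardless of the number of possible texts:
\[
\beta^\star(\alpha,h)=\inf_{|\W|\ge e^h}\ \sup_{(\Phi,G)}\ \inf_{P:\,H(P)\ge h}\mathrm{Pow}(P).
\]
The supremum is over unbiased $(\eps\to\eps')$-private watermarks of level $\alpha$. They may depend on $\eps,\eps',\alpha,h$ and $\W$.

\subsection{Feasibility}\label{sec:feasibility}

We will often use the following form of group privacy, which accounts for normalization.

\begin{lem}\label{lem:chain}
Let $a,a'$ be positive vectors with $r^{-1}\le a'_w/a_w\le r$ for all $w$. Suppose that both have total mass at most $Z$ and that $\sum_w\min\{a_w,a'_w\}\ge z$. Then an $(\eps\to\eps')$-private decoder satisfies, for every key and every $w$,
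\[
\Phi_w(a')\le e^{\eps'}\,(rZ^2/z^2)^L\,\Phi_w(a).
\]
\end{lem}

\paragraph{Impossibility for deterministic decoders.}
By Lemma~\ref{lem:chain}, the support of $\Phi_\zeta(P)$ is the same for all positive $P$. A private deterministic decoder therefore ignores such $P$, and it cannot be unbiased when $|\W|\ge2$. This excludes the Gumbel-max and inverse transform watermarks for every finite $L$.

\subsection{Watermarking Methods}\label{sec:methods}

\paragraph{Initial attempt by conditioning.}
Put each text in $G$ independently with probability $\alpha$, and sample from $P(\cdot\mid G)$ whenever $P(G)>0$. This decoder is $(\eps\to2\eps)$-private, since both $P_w$ and $P(G)$ can change by a factor $e^\eps$. It has two defects. It exceeds the budget when $L<2$, and it is biased, severely so when $P$ has low entropy.

\paragraph{Removing a small bias.}
A small multiplicative bias can be removed exactly by adjusting the input of the decoder. The adjusted input solves a fixed-point equation.

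\begin{lem}\label{lem:debias}
Let $\tPhi$ be $(\eps+2\delta\to\eps')$-private. Suppose that $M(P)=\EB\,\tPhi(P)$ is continuous on the distributions with any given support, and that $d(M(P),P)\le\delta$ for all $P$. Then every $P$ has a preimage $P^\sharp$ with $M(P^\sharp)=P$ and $d(P^\sharp,P)\le\delta$. The decoder $\Phi(P)=\tPhi(P^\sharp)$ is unbiased and $(\eps\to\eps')$-private.
\end{lem}

\paragraph{The optimal profile for $L<2$.}
Let $x=P(G)$. Suppose that the decoder gives total mass $\psi(x)$ to $G$ and is proportional to $P$ within $G$ and within its complement. It then multiplies $P_w$ by
\[
u(x)=\frac{\psi(x)}x\quad\text{if }w\in G,\qquad v(x)=\frac{1-\psi(x)}{1-x}\quad\text{if }w\notin G.
\]
The factor $P_w$ can change by $\rho=e^\eps$, which leaves a factor $\gamma=e^{\eps'-\eps}$ for $u$ and $v$. This motivates the following definitions, for any $1\le\gamma<\rho$. Two points $x,x'\in(0,1)$ are \emph{adjacent} if $x'/x$ and $(1-x')/(1-x)$ lie in $[1/\rho,\rho]$. A profile $\psi:I\to[0,1]$ is \emph{$(\rho,\gamma)$-admissible} if
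\[
u(x)\le\gamma u(x')\quad\text{and}\quad v(x)\le\gamma v(x')\qquad\text{for all adjacent }x,x'\in I.
\]
There is a largest admissible profile. To describe it, put
\[
x_*=\frac1{1+\rho},\qquad A_+=\frac{\rho\gamma-1}{\rho-1},\qquad A_-=\frac{\rho-\gamma}{\rho-1},
\]
and define $U$ recursively on $(0,1)$ by
\begin{equation}\label{eq:U}
U(x)=\begin{cases}
(\gamma/\rho)\,U(\rho x),&x<x_*,\\
\min\{A_+x,\ 1-A_-(1-x)/\gamma\},&x_*\le x\le1-x_*,\\
1-\bigl[1-U(1-\rho(1-x))\bigr]/(\rho\gamma),&x>1-x_*.
\end{cases}
\end{equation}
Let $B=B_{\rho,\gamma}$ be the piecewise linear function with vertices $(\alpha_j,\beta_j)_{j\in\mathbb Z}$, where for $j\ge0$,
\begin{equation}\label{eq:B}
\alpha_j=\frac{\rho^{-j}}{1+\gamma},\quad \beta_j=\frac{A_+(\gamma/\rho)^j}{1+\gamma},\qquad
\alpha_{-j}=1-\frac{\gamma\rho^{-j}}{1+\gamma},\quad \beta_{-j}=1-\frac{A_-(\rho\gamma)^{-j}}{1+\gamma}.
\end{equation}
The two formulas agree at $j=0$. We set $B(0)=0$ and $B(1)=1$.

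\begin{lem}[Optimal profile]\label{lem:profile}
Let $1\le\gamma<\rho$.
\begin{enumerate}
\item[(a)] $U$ is continuous, increasing and admissible on $(0,1)$, with $U(0+)=0$. The ratio $U(x)/x$ is nonincreasing and at least one.
\item[(b)] If $0<x_0\le x_*/\rho$ and $\psi$ is admissible on $[x_0,1-x_0]$, then $\psi\le U$ there.
\item[(c)] $B$ is concave and increasing, and $U\le B$ with equality at every $\alpha_j$.
\end{enumerate}
\end{lem}

Our watermark for $L<2$ uses a public coin to choose the green rate from the two values $\alpha_j$ that enclose $\alpha$. It applies a truncated version of $U$, fades out slowly as $H(P)$ decreases, and is then corrected by Lemma~\ref{lem:debias}. Appendix~\ref{app:small} gives the parameters.

\paragraph{A mixture with variable proportion for $L>2$.}
With a larger budget we can mix $P$ with $P(\cdot\mid G)$. Let $t=\alpha e^h$ be large, and put each text in $G$ independently with probability $\alpha$. Set
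\[
\delta=\frac1{\log t},\quad r=e^{\eps+2\delta},\quad b=\frac{\eps'}{\eps+2\delta}-1,\quad\theta=\min\Bigl\{1,\frac b2\Bigr\},\quad\eta=\frac{\delta^2}{600L},\quad n=\Bigl\lceil\frac{8L\log t}\alpha\Bigr\rceil.
\]
Let $m$ be the mass of the $n$ most likely texts, let $\ell=1-m$, and let $m_*=1/(1+r)$. We measure the spread of $P$ and its relative green mass by
\[
g=\min\left\{\alpha e^{H(P)},\ \max\Bigl\{1,\frac{m_*}m\Bigr\}\min\Bigl\{1,\frac\ell{m_*}\Bigr\}\right\},\qquad y=\frac{P(G)}\alpha.
\]
The preliminary decoder is
\begin{equation}\label{eq:mixture}
\tPhi(P)=(1-\psi)P+\psi P(\cdot\mid G),\qquad
\psi=1-\bigl(1+\eta\min\{g^\theta y^{1-\theta},\,ty\}\bigr)^{-b}.
\end{equation}
If $y=0$, then $\psi=0$ and the second component is absent. We again finish with Lemma~\ref{lem:debias}.

The unwatermarked component in \eqref{eq:mixture} permits the outer exponent $b\approx L-1$. The green component must also pay for the division by $P(G)$, which restricts $\theta$ to at most $b/2$. The resulting error exponent is $b\theta\approx E(L)$.

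\section{Theoretical Analysis}

In this section, $\rho=e^\eps$, $\gamma=e^{\eps'-\eps}$ and $t=\alpha e^h$. The positive constants $c,C,t_0$ depend only on $\eps$ and $\eps'$. All proofs are in Appendix~\ref{app}.

\subsection{Power Below a Factor of Two}

\begin{theorem}\label{thm:small}
If $1\le L<2$ and $\alpha\in(0,1)$, then $\lim_{h\to\infty}\beta^\star(\alpha,h)\ge B(\alpha)$.
\end{theorem}

The limit exists because $\beta^\star$ is nondecreasing in $h$. The vertices with $j\ge0$ lie on the concave curve $\beta_0(\alpha/\alpha_0)^{2-L}$. Hence, for $\alpha\le\alpha_0$,
\[
e^{-(2-L)\eps}\,\beta_0(\alpha/\alpha_0)^{2-L}\le B(\alpha)\le\beta_0(\alpha/\alpha_0)^{2-L}.
\]
As $\eps\to0$ with $L$ fixed, $\alpha_0\to1/2$ and $\beta_0\to L/2$. This gives the limit $\frac L2(2\alpha)^{2-L}$ stated in the introduction.

\subsection{Power Above a Factor of Two}

\begin{theorem}\label{thm:large}
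If $L>2$, $\alpha\in(0,1)$ and $t\ge t_0$, then
\[
1-\beta^\star(\alpha,h)\le C(\log t)^{3(L-1)}\,t^{-E(L)}.
\]
\end{theorem}

The bound is uniform in $\alpha$. In particular, any fixed power below one is reached at entropy $\log(1/\alpha)+O(1)$.

\subsection{Minimax Lower Bounds}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] If $1\le L<2$, then $\beta^\star(\alpha,h)\le B(\alpha)$ for all $\alpha\in(0,1)$ and all $h$.
\item[(b)] If $L\ge2$, $\alpha\le1/10$ and $t\ge t_0$, then $1-\beta^\star(\alpha,h)\ge c\,t^{-E(L)}$.
\end{enumerate}
\end{theorem}

Both parts exploit a difference between the two constraints. Unbiasedness concerns inputs chosen before the key, whereas privacy also concerns inputs chosen after it. We therefore change the mass of the green set once the key is known, and compare the result with inputs that do not depend on the key.

Part (b) shows that Theorem~\ref{thm:large} is tight up to its logarithmic factor. Part (a) matches Theorem~\ref{thm:small} exactly. Since $\beta^\star$ is nondecreasing in $\eps'$ and $B_{\rho,\gamma}(\alpha)\to1$ as $\gamma\uparrow\rho$, we obtain the limiting power for every budget.

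\begin{cor}
For every $\alpha\in(0,1)$,
\[
\lim_{h\to\infty}\beta^\star(\alpha,h)=\begin{cases}B(\alpha)<1,&1\le L<2,\\1,&L\ge2.\end{cases}
\]
At $L=1$ the limit is $\alpha$, which is the power of a test that ignores the text.
\end{cor}

\subsection{Comparison with the Poisson Private Representation}

Conditionally on its candidates and Poisson times, the sampler of \cite{ppr} with parameter $a>1$ outputs $w$ with probability proportional to $P_w^aS_w$. The weights $S_w$ do not depend on $P$. Theorem 4.5 of that paper guarantees $2a\eps$-DP for an $\eps$-DP input, which corresponds to $L=2a$.

\begin{prop}\label{prop:ppr}
Consider an unbiased decoder of this form, or an average of such decoders over private randomness. Let $\alpha\le1/10$ and $t\ge1$. For the uniform distribution on $\lceil e^h\rceil$ texts, every level-$\alpha$ detector has Type II error at least $3^{-a}(2t)^{-(a-1)}$.
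\end{prop}

The exponent $a-1=L/2-1$ is less than $E(L)/2$ for every $L>2$. It vanishes as $L\downarrow2$, while the optimal exponent tends to $1/2$.

\section{Numerical Illustration}

Table~\ref{tab} evaluates the polygon \eqref{eq:B} at $\eps=1$. At conventional significance levels, much of the power is lost even when the privacy parameter may grow by $75\%$. Here $\eps$ is the budget for the whole text. If the budget grows with the length of the text, the restriction weakens, because the vertex $(\alpha_0,\beta_0)$ has both errors at most $1/(1+e^{\eps'-\eps})$.

\begin{table}[h]
\centering
\caption{Optimal limiting power for $\eps=1$, computed from \eqref{eq:B}.}\label{tab}
\begin{tabular}{c|ccccc}
\toprule
Level & $L=1$ & $L=1.25$ & $L=1.5$ & $L=1.75$ & $L\ge2$\\
\midrule
$0.05$ & 0.050 & 0.123 & 0.278 & 0.552 & 1\\
$0.01$ & 0.010 & 0.037 & 0.121 & 0.364 & 1\\
$0.001$ & 0.001 & 0.007 & 0.039 & 0.207 & 1\\
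\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

We have determined the cost of keeping watermarked text differentially private against its verifier. The power can approach one exactly when the privacy parameter may double. Below this threshold we have the exact limiting power, and above it the exact error exponent.

Several questions remain. At $L=2$, we know that the error tends to zero and is at least of order $t^{-1/2}$, but we have no matching rate. Our constructions are information-theoretic: they evaluate $P(G)$ over complete texts and solve a fixed-point equation, and we do not give an efficient token-by-token implementation. The lower bounds concern watermarks that serve every $\eps$-DP generator, so a watermark designed for one generator may do better. Finally, the lower bounds use inputs that are highly atypical for the key. Approximate DP can disregard rare keys and may have a different trade-off.

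\begin{thebibliography}{99}\small
\bibitem{aaronson} S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.
\bibitem{amin} K. Amin, A. Bie, W. Kong, A. Kurakin, N. Ponomareva, U. Syed, A. Terzis, and S. Vassilvitskii. Private prediction for large-scale synthetic text generation. \emph{Findings of EMNLP}, 2024.
\bibitem{cgz} M. Christ, S. Gunn, and O. Zamir. Undetectable watermarks for language models. \emph{COLT}, 2024.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{ft} V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. \emph{ICML}, 2021.
\bibitem{flamich} G. Flamich, \"O. S. G\"uner, Y. Liu, and D. G\"und\"uz. Scalable differentially private data compression via diffusion and stochastic codes. arXiv:2607.03392, 2026.
\bibitem{han} E. L. Han and T. Hashimoto. Reconciling privacy with provenance for language model watermarks. arXiv:2611.06100, 2026.
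\bibitem{ht} M. Hardt and K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem{huang} B. Huang, H. Zhu, B. Zhu, K. Ramchandran, M. I. Jordan, J. D. Lee, and J. Jiao. Towards optimal statistical watermarking. arXiv:2312.07930, 2023.
\bibitem{kalinin} N. P. Kalinin and R. Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320, 2026.
\bibitem{kgw} J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, and T. Goldstein. A watermark for large language models. \emph{ICML}, 2023.
\bibitem{kuditipudi} R. Kuditipudi, J. Thickstun, T. Hashimoto, and P. Liang. Robust distortion-free watermarks for language models. \emph{TMLR}, 2024.
\bibitem{lattimore} T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
\bibitem{li} X. Li, F. Ruan, H. Wang, Q. Long, and W. J. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. \emph{Annals of Statistics}, 53(1):322--351, 2025.
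\bibitem{lt} J. Liu and K. Talwar. Private selection from private candidates. \emph{STOC}, 2019.
\bibitem{ppr} Y. Liu, W.-N. Chen, A. \"Ozg\"ur, and C. T. Li. Universal exact compression of differentially private mechanisms. \emph{NeurIPS}, 2024.
\bibitem{mt} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{shah} A. Shah, W.-N. Chen, J. Ball\'e, P. Kairouz, and L. Theis. Optimal compression of locally differentially private mechanisms. \emph{AISTATS}, 2022.
\bibitem{utpala} S. Utpala, S. Hooker, and P.-Y. Chen. Locally differentially private document generation using zero shot prompting. \emph{Findings of EMNLP}, 2023.
\bibitem{xie} Y. Xie, X. Li, T. Mallick, W. Su, and R. Zhang. Debiasing watermarks for large language models via maximal coupling. \emph{JASA}, 120(551):1424--1436, 2025.
\bibitem{zhao} X. Zhao, P. Ananth, L. Li, and Y.-X. Wang. Provable robust watermarking for AI-generated text. \emph{ICLR}, 2024.
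\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Lemmas \ref{lem:chain} and \ref{lem:debias}}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
For $\lambda\in[0,1]$, let $P^\lambda$ be the normalization of $(a_w^{1-\lambda}(a'_w)^\lambda)_w$, and let $f(\lambda)$ be the logarithm of the normalizing sum. The function $f$ is convex with values in $[\log z,\log Z]$, so its total variation is at most $2\log(Z/z)$. Moreover,
\[
d(P^\lambda,P^{\lambda'})\le|\lambda-\lambda'|\log r+|f(\lambda)-f(\lambda')|.
\]
We can therefore cut the path into at most $1+\eps^{-1}\log(rZ^2/z^2)$ steps of distance at most $\eps$. Each step changes $\Phi_w$ by a factor of at most $e^{\eps'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:debias}]
Restrict to the support of $P$. For a vector $z$ with $\|z\|_\infty\le\delta$, let $P^z$ be the normalization of $(P_we^{z_w})_w$. The map
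\[
z\longmapsto\bigl(\log(P^z_w/M_w(P^z))\bigr)_w
\]
sends this cube continuously into itself. By Brouwer's theorem it has a fixed point $z$. There $M_w(P^z)=P^z_we^{-z_w}$ is proportional to $P_w$, so $M(P^z)=P$. Set $P^\sharp=P^z$, taking the lexicographically smallest fixed point to make the choice measurable. Then $d(P^\sharp,P)=d(P^\sharp,M(P^\sharp))\le\delta$. The decoder is unbiased by construction, and private because $d(P,P')\le\eps$ implies $d(P^\sharp,(P')^\sharp)\le\eps+2\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:profile}}

\begin{proof}
Let $T(x)=\rho x$ for $x\le x_*$ and $T(x)=1-(1-x)/\rho$ for $x\ge x_*$. Points $x\le x'$ are adjacent exactly when $x'\le T(x)$. For any profile, put
\[
N(x,x')=x'u(x)+(1-x')v(x).
\]
Since $N(x,x)=1$, we have
\begin{equation}\label{eq:N}
\begin{aligned}
N(x,T(x))&=\rho-(\rho-1)v(x)&&\text{for }x\le x_*,\\
N(x,T(x))&=\rho^{-1}+(1-\rho^{-1})u(x)&&\text{for }x\ge x_*,\\
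N(x,x/\rho)&=\rho^{-1}+(1-\rho^{-1})v(x).
\end{aligned}
\end{equation}

\emph{Part (a).} Here $u,v$ are the ratios of $U$. The identities
\[
x_*A_++(1-x_*)A_-=1,\qquad(1-x_*)A_++x_*A_-=\gamma
\]
show that $(u,v)$ equals $(A_+,A_-)$ at $x_*$ and $(A_+,A_-)/\gamma$ at $1-x_*$. Thus the pieces of \eqref{eq:U} join continuously, and
\begin{equation}\label{eq:scaling}
u(T(x))=u(x)/\gamma\quad(x\le x_*),\qquad v(T(x))=v(x)/\gamma\quad(x\ge x_*).
\end{equation}
All pieces have positive slope, and $U(0+)=0$ because $\gamma<\rho$.

We next show that $u$ and $v$ are nonincreasing. On a piece where $U$ equals an affine function $f$, this amounts to $f(0)\ge0$ and $f(1)\ge1$. The two middle pieces satisfy these conditions, and their slopes lie in $[A_-/\gamma,A_+]$. Suppose that $f$ satisfies them and has slope $\sigma$.

The left recursion gives a piece $\tilde f$ with slope $\gamma\sigma$ and $\tilde f(0)\ge0$. All slopes in this recursion are at least $A_-/\gamma$, so
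\[
\tilde f(1)=\frac\gamma\rho\bigl(f(1)+(\rho-1)\sigma\bigr)\ge\frac\gamma\rho\Bigl(1+\frac{\rho-\gamma}\gamma\Bigr)=1.
\]
The right recursion gives a piece $\tilde f$ with slope $\sigma/\gamma$ and $\tilde f(1)\ge1$. All slopes in this recursion are at most $A_+$, so
\[
1-\tilde f(0)=\frac{1-f(0)+(\rho-1)\sigma}{\rho\gamma}\le1.
\]
Monotonicity follows by induction. It also gives $U(x)\ge x$, since $u\ge A_+\ge1$ to the left of $x_*$ and $v\le A_-\le1$ to the right.

By monotonicity, admissibility only requires $u(T(x))\ge u(x)/\gamma$ and $v(T(x))\ge v(x)/\gamma$. One of these is an equality by \eqref{eq:scaling}. Because $N(T(x),T(x))=1$, the other is then equivalent to $N(x,T(x))\le\gamma$. This follows from \eqref{eq:N}, using $v(x)\ge A_-$ for $x\le x_*$ and $u(x)\le A_+$ for $x\ge x_*$.

\emph{Part (b).} Now let $u,v$ be the ratios of $\psi$. Admissibility and $N(x',x')=1$ give $\gamma^{-1}\le N(x,x')\le\gamma$ for adjacent points. If $x\in[x_*,1-x_*]$, then $T(x)$ and $x/\rho$ are adjacent to $x$ and lie in the domain. By \eqref{eq:N}, $u(x)\le A_+$ and $v(x)\ge A_-/\gamma$, which says that $\psi(x)\le U(x)$. The inequalities $u(x)\le\gamma u(\rho x)$ for $x<x_*$ and $v(x)\ge v(T^{-1}(x))/\gamma$ for $x>1-x_*$ extend this bound along the two recursions.

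\emph{Part (c).} The middle pieces meet at $(\alpha_0,\beta_0)$, and the recursions carry this point to all other vertices. On $[\alpha_1,\alpha_0]$ the slopes of $U$ are $A_-$ and then $A_+$. On $[\alpha_0,\alpha_{-1}]$ they are $A_-/\gamma$ and then $A_+/\gamma$. By the recursions, $U$ is convex between any two consecutive vertices, so $U\le B$. Finally, for $j\ge0$, the slope of $B$ is $A_+A_-\gamma^j$ on $[\alpha_{j+1},\alpha_j]$ and $A_+A_-\gamma^{-j-2}$ on $[\alpha_{-j},\alpha_{-j-1}]$. Hence $B$ is concave and increasing.
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}}\label{app:small}

\begin{proof}
If $L=1$, then $B(\alpha)=\alpha$ and the decoder $\Phi(P)=P$ suffices. Otherwise fix $\delta\in(0,1)$ so small that $\gamma_1=\gamma e^{-3\delta}>1$, and put $\rho_1=\rho e^{2\delta}$. Let $U_1$ and $B_1$ be the profile and polygon for $(\rho_1,\gamma_1)$. First let $p$ be the abscissa of a vertex of $B_1$, and put each text in $G$ independently with probability $p$.

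\emph{Step 1: The decoder.} Choose $0<x_0<\min\{p,1/(1+\rho_1)\}$ with $U_1(\rho_1x_0)\le1-1/\gamma_1$. Set
\[
\Lambda=U_1(x_0)/x_0\ge1,\qquad\psi(x)=\min\{U_1(x),\Lambda x\}.
\]
Then $\psi=U_1$ on $[x_0,1)$, and its ratios satisfy $0\le v\le1\le u\le\Lambda$. This profile is still admissible. Indeed, truncation preserves the condition on $u$, and if one of two adjacent points is below $x_0$, then $v\in[1/\gamma_1,1]$ at both.

With $x=P(G)$, let $S_w=u(x)$ for $w\in G$ and $S_w=v(x)$ otherwise. If $x\in\{0,1\}$, let $S_w=1$; this case depends only on the key and the support. For a large $h_0$, define
\[
\tPhi_w(P)=P_w(1-\kappa+\kappa S_w),\qquad\kappa=(1-\delta)\min\{1,(H(P)/h_0-1)_+\}.
\]

\emph{Step 2: Privacy.} Let $d(P,P')\le\eps+2\delta$. Then $P_w$ changes by a factor of at most $\rho_1$. Unless they are both $0$ or both $1$, the green masses are adjacent, so $S_w$ changes by a factor of at most $\gamma_1$. Also $|\kappa-\kappa'|\le(\eps+2\delta)/h_0\le\delta^2/\Lambda$ for large $h_0$. Since $1-\kappa+\kappa S_w\ge\delta$ and $|S_w-1|\le\Lambda$, the change in $\kappa$ contributes a factor of at most $1+\delta$. The total is at most $\rho_1\gamma_1e^\delta=e^{\eps'}$.

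\emph{Step 3: Bias.} There is no bias when $\kappa=0$. Otherwise $\max_wP_w\le e^{-h_0}$, and $\EB[(x-p)^2\mid\1\{w\in G\}]\le2e^{-h_0}$. The functions $u,v$ are bounded and continuous at $p$. Hence, as $h_0\to\infty$,
\[
\EB S_w\to pu(p)+(1-p)v(p)=1,\qquad\EB\sum_{w\in G}P_wS_w\to\psi(p)=B_1(p),
\]
uniformly in such $P$, in $w$ and in $\W$. The mean of $\tPhi$ is continuous on each support, so Lemma~\ref{lem:debias} applies for large $h_0$.

\emph{Step 4: Power.} If $H(P)\ge2h_0+\delta$, then $\kappa=1-\delta$ at $P^\sharp$. The power is therefore at least $B_1(p)-2\delta$ for large $h_0$. For general $\alpha$, add a coin to the key that chooses between the two enclosing vertices, with mean green rate $\alpha$. This preserves unbiasedness and privacy and gives power at least $B_1(\alpha)-2\delta$. The vertices are continuous in $(\rho_1,\gamma_1)$, so letting $\delta\to0$ completes the proof.
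\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}

\begin{proof}
Take $t$ so large that $\delta\le1$ and $b\ge1$. Then $1/2\le\theta\le1$. If the support has at most $n$ elements, then $g=0$ and $\tPhi(P)=P$. If it misses $G$, then again $\tPhi(P)=P$. Privacy is immediate in these cases. In all other cases, with $u=\psi/y$,
\[
\tPhi_w(P)=P_w\bigl(1-\psi+u\,\1\{w\in G\}/\alpha\bigr).
\]

\emph{Step 1: Privacy.} Let $d(P,P')\le\log r$. Each of $y,m,\ell$ and $e^{H(P)}$ changes by a factor of at most $r$. The factor $\max\{1,m_*/m\}$ can change only if one of $m,m'$ is below $m_*$. In that case both are below $rm_*=1-m_*$, so $\min\{1,\ell/m_*\}=1$ at both inputs. Thus $g$ changes by a factor of at most $r$, and $1-\psi$ by a factor of at most $r^b$.

The function $\Psi(s)=1-(1+s)^{-b}$ is concave and increasing, with $\Psi(0)=0$. Therefore $\sigma=s\Psi'(s)/\Psi(s)\in[0,1]$ and $\Psi(s)\le bs$. Now $\log u$ is the minimum of
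\[
\log\Psi(\eta g^\theta y^{1-\theta})-\log y\qquad\text{and}\qquad\log\Psi(\eta ty)-\log y.
\]
With respect to $(\log g,\log y)$, their gradients are $(\sigma\theta,\ \sigma(1-\theta)-1)$ and $(0,\ \sigma-1)$. The first has $\ell_1$-norm $1+\sigma(2\theta-1)\le2\theta\le b$, and the second has norm at most $1\le b$. So $u$ changes by a factor of at most $r^b$, and $\tPhi_w$ by a factor of at most $r^{1+b}=e^{\eps'}$. We also record that, for fixed $g$, $u$ is nonincreasing in $y$, $\psi$ is nondecreasing in $y$, and
\begin{equation}\label{eq:ubound}
u\le L\eta\min\{(g/y)^\theta,\,t\}.
\end{equation}

\emph{Step 2: The green mass.} Assume that the support has more than $n$ elements, and let $q$ be the $n$th largest probability. The sum $\sum_{w\in G}\min\{P_w/q,1\}$ has independent terms in $[0,1]$ and mean $\alpha(n+\ell/q)\ge8L\log t$. By the Chernoff bound, it falls below half of its mean with probability at most $t^{-L}$. Thus the event $\mathcal E=\{y\ge\ell/2\}$ satisfies $\PB(\mathcal E^c)\le t^{-L}$.

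\emph{Step 3: Bias.} For $w$ in the support, let $y_w=P(G\cup\{w\})/\alpha\ge y$ and $a_w=\EB\,u(y_w)$. Independence gives $\EB\psi=\sum_jP_ja_j$ and
\[
\frac{\EB\,\tPhi_w(P)}{P_w}=1+a_w-\sum_jP_ja_j.
\]
We show that the numbers $a_w$ lie in an interval of length $\delta/2$. By \eqref{eq:ubound}, the event $\mathcal E^c$ contributes between $0$ and $L\eta$ to each of them.

Suppose first that $g\le64/\delta$. If $m\ge m_*$, then $g\le\ell/m_*$, and otherwise $\ell\ge1/2$. For large $t$, both cases give $g/y_w\le256/\delta$ on $\mathcal E$. Hence $0\le a_w\le L\eta(256/\delta+1)\le\delta/2$.

Suppose next that $g>64/\delta$. Then $m<m_*$, so $y\ge1/4$ on $\mathcal E$. Also $y_w-y\le P_w/\alpha\le1/g\le\delta/64$. On $\mathcal E$, monotonicity gives
\[
0\le u(y)-u(y_w)\le\psi(y)\Bigl(\frac1y-\frac1{y_w}\Bigr)\le16(y_w-y)\le\frac\delta4.
\]
So the $a_w$ lie in an interval of length $\delta/4+L\eta\le\delta/2$.

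In both cases $\EB\,\tPhi_w(P)/P_w\in[1-\delta/2,1+\delta/2]\subseteq[e^{-\delta},e^\delta]$. The mean is continuous on each support, so Lemma~\ref{lem:debias} applies.

\emph{Step 4: Power.} If $H(P)\ge h$, then $\max_wP^\sharp_w\le3\alpha/t$. At $P^\sharp$ we therefore have $m\le3(8L\log t+1)/t<m_*$ and $g\ge ct/\log t$, for large $t$. On $\mathcal E$ we have $y\ge1/4$, and so
\[
\eta\min\{g^\theta y^{1-\theta},ty\}\ge c\,(\log t)^{-3}t^\theta.
\]
The Type II error is at most $\EB(1-\psi)\le t^{-L}+C(\log t)^{3b}t^{-b\theta}$. Finally, $b\le L-1$ and $b\theta\ge E(L)-C/\log t$, so $t^{-b\theta}$ is at most a constant times $t^{-E(L)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(a)}

\begin{proof}
We show that every decoder, averaged over a suitable prior, induces a nearly admissible profile for most keys.

Choose $\rho_1<\rho$ so close to $\rho$ that $\gamma_1=e^{\eps'}/\rho_1$ satisfies $1<\gamma_1<\rho_1$, and let $B_1=B_{\rho_1,\gamma_1}$. Fix $0<x_0\le1/(\rho+\rho^2)$ with $\alpha+2x_0<1$, and $R>\rho^2$. Let $k=|\W|$ be large.

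\emph{Step 1: The prior.} Let $V_w$, $w\in\W$, be independent of the key and i.i.d.\ with density proportional to $z^{-2}$ on $[1,R]$. The normalization of $V$ has min-entropy at least $\log(k/R)\ge h$. Write $V^{w,s}$ for $V$ with its $w$th entry divided by $s\ge1$. A change of variables gives, for every $F\ge0$,
\begin{equation}\label{eq:shift}
\EB_VF(V)\ge s\,\EB_V\bigl[F(V^{w,s})\1\{V_w\ge s\}\bigr].
\end{equation}

Enlarge every green set with fewer than $x_0k$ elements to $\lceil x_0k\rceil$ elements. This cannot reduce the power, and the density $x_G=|G|/k$ now satisfies $\EB x_G\le\alpha+2x_0$. A key with $x_G>1-x_0$ has conditional power at most $1\le B_1(x_G)+x_0$.

Fix any other key. For $x\in I=[x_0,1-x_0]$, put $r^x_w=x/x_G$ on $G$ and $r^x_w=(1-x)/(1-x_G)$ off $G$. With products taken coordinatewise, define
\[
\psi(x)=\EB_V\sum_{w\in G}\Phi_w(r^xV).
\]
Then $\psi(x_G)$ is the power for this key, averaged over the prior.

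\emph{Step 2: Approximate admissibility.} Choose $\xi\in(0,1/2)$ with $(1+\xi)/(1-2\xi)\le\rho/\rho_1$. Let $\mathcal E$ be the event that the averages of $V$ over $G$ and over its complement both lie in $[(1-\xi)\nu,(1+\xi)\nu]$, where $\nu=\EB V_w\ge1$. By Chebyshev's inequality, $\PB_V(\mathcal E^c)\le2R^2/(\xi^2x_0k)$.

Let $x,x'\in I$ be adjacent with respect to $\rho_1$. Fix $w$ and put $s=\rho_1r^{x'}_w/r^x_w\in[1,\rho^2]$. The coordinate ratios of $r^{x'}V^{w,s}$ to $r^xV$ all lie in $[1/\rho_1,\rho_1]$; the ratio at $w$ is $1/\rho_1$. On $\mathcal E$, both vectors have total mass in $[(1-2\xi)k\nu,(1+\xi)k\nu]$ for large $k$, because the division removes at most $R/x_0$. Their normalizations are then within distance $\eps$. By \eqref{eq:shift} and privacy,
\begin{equation}\label{eq:step}
\EB_V\Phi_w(r^{x'}V)\ge\frac{r^{x'}_w}{\gamma_1r^x_w}\,\EB_V\bigl[\Phi_w(r^xV)\,\1_{\mathcal E}\,\1\{V_w\ge\rho^2\}\bigr].
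\end{equation}
Since $x_0\le r_w^x\le1/x_0$, Lemma~\ref{lem:chain} gives $\Phi_w(r^xV)\le C_0\Phi_w(V)$ with $C_0=e^{\eps'}x_0^{-5L}$. Summed over $w$, the mass removed by the indicators in \eqref{eq:step} is therefore at most
\[
e_\zeta=\frac{2R^2}{\xi^2x_0k}+C_0\,\EB_V\sum_w\Phi_w(V)\1\{V_w<\rho^2\}.
\]
Summing \eqref{eq:step} over $G$ and over its complement shows that the ratios of $\psi$ satisfy
\[
\gamma_1u(x')\ge u(x)-e_\zeta/x_0,\qquad\gamma_1v(x')\ge v(x)-e_\zeta/x_0.
\]
Put $q_\zeta=e_\zeta/(x_0(\gamma_1-1))$. The profile $(\psi(x)+q_\zeta x)/(1+q_\zeta)$ has ratios $(u+q_\zeta)/(1+q_\zeta)$ and $(v+q_\zeta)/(1+q_\zeta)$, so it is exactly $(\rho_1,\gamma_1)$-admissible on $I$. Lemma~\ref{lem:profile} now gives $\psi(x_G)\le B_1(x_G)+q_\zeta$.

\emph{Step 3: Averaging over the key.} The formula for $e_\zeta$ makes sense for every key. By unbiasedness and the law of large numbers,
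\[
\EB e_\zeta=\frac{2R^2}{\xi^2x_0k}+C_0\,\EB_V\frac{\sum_wV_w\1\{V_w<\rho^2\}}{\sum_wV_w}\ \longrightarrow\ \frac{2C_0\eps}{\log R}\qquad(k\to\infty).
\]
This expectation does not depend on the watermark. The worst-case power is at most the average power under the prior. Since $B_1$ is concave and increasing, we conclude that
\[
\beta^\star(\alpha,h)\le B_1(\alpha+2x_0)+x_0+\frac{2C_0\eps}{x_0(\gamma_1-1)\log R}.
\]
Let $R\to\infty$, then $x_0\to0$, and finally $\rho_1\uparrow\rho$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower}(b) and Proposition \ref{prop:ppr}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $N=\lceil e^h\rceil$, so that $t\le\alpha N\le2t$. Write
\[
\mathrm{Err}_w(P)=\EB\bigl[\Phi_w(P)\1\{w\notin G\}\bigr],\qquad\mu=\sup_{H(P)\ge h}\sum_w\mathrm{Err}_w(P).
\]
It suffices to bound $\mu$ from below for one choice of $\W$.

\medskip\noindent\textbf{The case $L\ge3$.} Let $|\W|=N$ and let $P$ be uniform. Let $a^w$ be obtained from $P$ by raising its $w$th entry to $3\alpha$. After normalization this entry is at least $3\alpha/(1+3\alpha)\ge2\alpha$. Since $\Phi_w\le1$ and $\PB(w\in G)\le\alpha$, unbiasedness gives
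\begin{equation}\label{eq:atom}
\mathrm{Err}_w(a^w)\ge\alpha.
\end{equation}
Lemma~\ref{lem:chain}, with $r=3\alpha N$, $Z=2$ and $z=1$, yields $\mathrm{Err}_w(P)\ge c\,\alpha(\alpha N)^{-L}$. Summing over $w$ proves $\mu\ge ct^{-(L-1)}$.

\medskip\noindent\textbf{The case $2\le L<3$.}

\emph{Step 1: Setup.} Add a uniformly random permutation of $\W$ to the key, and use it to relabel the input, the output and the green set. This preserves all constraints and does not increase $\mu$. Texts of equal probability now have equal values of $\mathrm{Err}_w(P)$.

Put
\[
n_0=\Bigl\lfloor\frac1{5\alpha}\Bigr\rfloor,\qquad\tau=\frac N{n_0}\in[5t,20t],\qquad C_1=144^Le^{\eps'},\qquad s=\bigl\lceil10C_1^2\tau^{(L-1)/2}\bigr\rceil.
\]
For large $t$ we have $\sqrt\tau\le s\le\tau$. Let $\W$ be the disjoint union of $A$ and $D$, with $|A|=N$ and $|D|=sN$. Define weights $p_w=1/N$ on $A$ and $p_w=1/(sN)$ on $D$. For $w\in A$, let $p^w$ be $p$ with its $w$th entry lowered to $1/(sN)$. The normalizations of $p$ and $p^w$ have min-entropy at least $h$. By symmetry,
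\begin{equation}\label{eq:sym}
\mathrm{Err}_w(p)\le\frac\mu N,\qquad\mathrm{Err}_w(p^w)\le\frac\mu{sN}\qquad(w\in A).
\end{equation}

Fix $J\subset A$ of size $n_0$, so that $p(J)=1/\tau$. The event
\[
\mathcal A=\{G\cap J=\emptyset,\ |G\cap A|\le N/2\}
\]
has probability at least $1-n_0\alpha-2\alpha\ge3/5$. On $\mathcal A$, partition $\W$ into
\[
J,\qquad K=A\setminus(J\cup G),\qquad F=D\cup(G\cap A).
\]
For large $t$ we have $|K|\ge N/4+1$. Write $[\lambda_1,\lambda_2,\lambda_3]$ for the vector obtained by multiplying $p$ by these three factors on $J$, $K$ and $F$. We study the input
\[
a=[s,\ 1,\ 1/s].
\]
Every vector below has total mass at most $3$, and every pair that we compare has overlap at least $1/4$. For coordinate ratios bounded by $r$, Lemma~\ref{lem:chain} therefore gives the factor $C_1r^L$.

\emph{Step 2: The decoder puts little mass on $F$.} For $w\in F$, define two vectors:
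\begin{align*}
a'&=[\tau,\ 1,\ \tau/s^2],&&\text{with the $w$th entry replaced by }p_w/\tau,\\
a''&=[\tau,\ \sqrt\tau/s,\ \sqrt\tau/s],&&\text{with the $w$th entry replaced by }p_w/(s\sqrt\tau).
\end{align*}
The vectors $a$ and $a'$ agree on $K$, and their ratios are bounded by $\tau/s$. The vectors $a'$ and $a''$ agree on $J$, where they have mass one, and their ratios are bounded by $s/\sqrt\tau$. Hence
\[
\Phi_w(a)\le C_1^2\tau^{L/2}\,\Phi_w(a'').
\]
The vector $a''$ has the same factor on $K$ and $F$, so it depends on $w$ but not on the key. Unbiasedness gives $\EB\,\Phi_w(a'')\le p_w/(s\sqrt\tau)$. Summing over $w\notin J$, we obtain
\[
\EB\Bigl[\1_{\mathcal A}\sum_{w\in F}\Phi_w(a)\Bigr]\le\frac{2C_1^2\tau^{(L-1)/2}}s\le\frac15.
\]

\emph{Step 3: The remaining mass forces errors.} On $\mathcal A$, no text in $J\cup K$ is green. Compare $a$ with $p$ when $w\in J$, and with $p^w$ when $w\in K$. In both comparisons the ratios are bounded by $s$, and the vectors agree on $K\setminus\{w\}$. By Step 2 and \eqref{eq:sym},
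\[
\frac25\le\EB\Bigl[\1_{\mathcal A}\sum_{w\in J\cup K}\Phi_w(a)\Bigr]\le C_1s^L\Bigl(\frac\mu\tau+\frac\mu s\Bigr)\le2C_1s^{L-1}\mu.
\]
Since $s\le Ct^{(L-1)/2}$, this proves $\mu\ge ct^{-(L-1)^2/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ppr}]
Inequality \eqref{eq:atom} uses only unbiasedness and the level. For the given decoder, multiplying the weight of $w$ by $r\ge1$ multiplies its output probability by at most $r^a$. Under the uniform distribution $P$ on $N=\lceil e^h\rceil$ texts, we thus have $\mathrm{Err}_w(P)\ge\alpha(3\alpha N)^{-a}$. Summing over $w$ and using $\alpha N\le2t$ gives the claim.
\end{proof}

\end{document}
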